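# A short proof that stretching a vertex does not decrease the lift-and-project ranks of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipták and Tunçel proved that the $N_0$-, $N$- and $N_+$-ranks of a graph are nondecreasing under vertex stretching, star subdivision and odd edge subdivision. We give a short, self-contained proof that treats all these operations and ranks at once. The earlier proofs separate a point from the stable set polytope and lift the separating inequality to the larger graph. We remove both steps by identifying the fractional stable set polytope of the smaller graph with a face of that of the larger one.

**Key words.** Stable set problem – Lift-and-project – Vertex stretching – $t$-contraction

## 1. Introduction

This note concerns the graph ranks $r_0$, $r$ and $r_+$ defined by the procedures $N_0$, $N$ and $N_+$ of Lovász and Schrijver [12]. Our aim is a simpler proof of the main theorem of Lipták and Tunçel [11, Theorems 16 and 25]: none of these ranks drops when a vertex is stretched, a star is subdivided, or an edge is replaced by a path of odd length.

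The proof in [11] maps a point $x$ in the space of the original graph $G$ to a point $x'$ in the space of the new graph $H$, and then has two halves. The first shows that $x'$ survives as many rounds of the procedure as $x$, using matrices written out entry by entry. The second shows that $x\notin STAB(G)$ implies $x'\notin STAB(H)$. For this, an inequality violated by $x$ is lifted to $H$, using results of Wolsey [13] and of Lipták and Lovász [10] for the subdivisions, and a case analysis for each type of stretching. Related operations were studied in [1, 4].

The simplest earlier proof we know is that of Au and Tunçel [2, Sections 3 and 4]. It covers a more general stretching operation and is written for $N_+$, with a remark on its extension to $N_0$ and $N$. The first half becomes a single matrix congruence [2, Proposition 11]. The second half still chooses a violated facet with nonnegative coefficients, lifts it, and checks the lifted inequality on three kinds of maximal stable sets [2, Lemma 13 and Proposition 14]. Degenerate stretchings are handled separately, through induced subgraphs ([2, Corollary 17] and [3, Lemma 3]).

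In Section 2 we write the definition of the procedures in a form that is symmetric in $x_i$ and $1-x_i$. The congruence of Au and Tunçel can then be verified in one line, without cases.

Section 3 contains the proof of the theorem and our main simplification, which is to dispense with separation and lifting altogether. The point $x'$ satisfies certain edge inequalities with equality. So does every stable set used in writing $x'$ as a convex combination, and such stable sets come from stable sets of $G$. Degenerate stretchings need no separate treatment, and no result of the papers above is used.

In Section 4, which is not needed for the theorem, we show that each relaxation of $G$ is isomorphic to a face of the corresponding relaxation of $H$.

## 2. Notation and elementary properties

Let $V$ be a finite nonempty set with $0\notin V$. We work with column vectors in $\mathbb{R}^{\{0\}\cup V}$, and $e_0$, $e_i$ are the unit vectors. A *literal* is one of the vectors $e_i$ or $e_0-e_i$ with $i\in V$. The *complement* $\bar\ell:=e_0-\ell$ of a literal $\ell$ is again a literal.

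Let $K$ be a convex cone whose elements satisfy $0\le y_i\le y_0$ for all $i\in V$. All cones of vectors below are of this kind. Let $M_0(K)$ be the set of square matrices $Y$, indexed by $\{0\}\cup V$, such that

$$Y\ell\in K\quad\text{and}\quad \bar\ell^{\,T}Y\ell=0\qquad\text{for every literal }\ell. \tag{1}$$

For $\ell=e_i$ the equation reads $Y_{0i}=Y_{ii}$, and for $\ell=e_0-e_i$ it reads $Y_{i0}=Y_{ii}$. Together these say $Ye_0=Y^Te_0=\operatorname{diag}(Y)$, so (1) is the usual definition.

Let $M(K)$ consist of the symmetric members of $M_0(K)$, and $M_+(K)$ of the symmetric positive semidefinite ones. The subscript $\sharp$ stands for any one of these three variants. Put

$$N_\sharp(K):=\{Ye_0: Y\in M_\sharp(K)\}.$$

This is a convex cone. It lies in $K$, since $Ye_0=Y\ell+Y\bar\ell$. It contains every 0-1 vector $z$ of $K$, as $Y=zz^T$ shows. We write $N_\sharp^k$ for the $k$th iterate, with $N_\sharp^0(K):=K$.

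Graphs are finite and simple, and $\Gamma(w)$ is the set of neighbours of the vertex $w$. For a graph $G$, let $FR(G)$ be the cone defined by

$$0\le y_i\le y_0\quad (i\in V(G)),\qquad y_i+y_j\le y_0\quad(\{i,j\}\in E(G)),$$

and let $ST(G)$ be the cone generated by the 0-1 vectors of $FR(G)$. These are the cones over the fractional stable set polytope $FRAC(G)$ and the stable set polytope $STAB(G)$, which are recovered by setting $y_0=1$. Writing $N_\sharp^k(G):=N_\sharp^k(FR(G))$, we have

$$ST(G)\subseteq N_\sharp^k(G)\subseteq FR(G)\qquad\text{for all }k\ge0. \tag{2}$$

The *rank* $r_\sharp(G)$ is the least $k$ with $N_\sharp^k(G)=ST(G)$. It is at most $|V(G)|$ by [12].

Call a linear map $S:\mathbb{R}^{\{0\}\cup V}\to\mathbb{R}^{\{0\}\cup V'}$ a *substitution* if $(Sy)_0=y_0$ and every other coordinate of $Sy$ has the form $y_i$ or $y_0-y_i$ with $i\in V$. Equivalently, $S^Te_0=e_0$ and $S^T$ takes literals to literals.

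The compatibility of such maps with the procedures is known; see Lovász and Schrijver [12], Cook and Dash [5], and Hong and Tunçel [9]. The matrix in the next proof is the one used by Au and Tunçel [2, Proposition 11].

**Lemma 1.** *If $S$ is a substitution and $SK\subseteq K'$, then $SN_\sharp^k(K)\subseteq N_\sharp^k(K')$ for all $k\geq 0$.*

*Proof.* By iteration, it suffices to treat $k=1$. Let $Y\in M_\sharp(K)$ and $Y':=SYS^T$. If $Y$ is symmetric or positive semidefinite, then so is $Y'$. For any literal $\ell$, the vector $m:=S^T\ell$ is a literal with $\bar m=S^T\bar\ell$, so

$$Y'\ell=SYm\in K'\qquad\text{and}\qquad \bar\ell^{\,T}Y'\ell=\bar m^TYm=0.$$

Hence $Y'\in M_\sharp(K')$, and $SYe_0=Y'e_0\in N_\sharp(K')$. □

## 3. The ranks of a stretched graph

We first recall the operations of [11].

- An *odd subdivision of an edge* turns the edge into a path of odd length whose inner vertices are new.
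- The *subdivision of the star* at $v$ inserts one new vertex into each edge at $v$.
- To *stretch* $v$, split $\Gamma(v)$ into disjoint nonempty sets $A_1$ and $A_2$. Replace $v$ by two adjacent vertices $v_1$ and $v_2$, with $v_i$ joined to all of $A_i$. Then insert one new vertex either (i) into the edge $\{v_1,v_2\}$, or (ii) into each edge between $v_2$ and $A_2$.

A single operation undoes all of these. Let $w$ be a vertex of a graph $H$ such that $\Gamma(w)$ is a stable set. The *$t$-contraction* at $w$ replaces $\{w\}\cup\Gamma(w)$ by one vertex $v$, adjacent to those remaining vertices that had a neighbour in $\Gamma(w)$.

Gerards and Shepherd [8] showed that $t$-contraction preserves $t$-perfection. The tightness argument in the last paragraph of the next proof is a standard one, which we recall from that setting. For $r_+$, the statement in this form is [2, Corollary 17].

**Theorem 2.** *Let $w$ be a vertex of $H$ whose neighbourhood is stable, and let $G$ be obtained from $H$ by the $t$-contraction at $w$. Then $r_\sharp(G)\le r_\sharp(H)$.*

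*Proof.* Define a substitution $S$ from the space of $G$ to the space of $H$ by

$$(Sy)_u:=\begin{cases} y_0-y_v&\text{if }u=w,\\ y_v&\text{if }u\in\Gamma(w),\\ y_u&\text{otherwise (including }u=0).\end{cases}$$

This map is injective, and its range is

$$L:=\{z: z_w+z_u=z_0\text{ for all }u\in\Gamma(w)\}.$$

Put $z=Sy$ in the inequalities defining $FR(H)$. The bounds on $z$ become the bounds on $y$, and the inequalities of the edges at $w$ hold identically. Every other edge of $H$ has at most one end in the stable set $\Gamma(w)$, so these edges give precisely the edge inequalities of $G$. Thus

$$y\in FR(G)\iff Sy\in FR(H). \tag{3}$$

Let $k:=r_\sharp(H)$ and $y\in N_\sharp^k(G)$. By (2), it suffices to show that $y\in ST(G)$. By (3) and Lemma 1 we have $Sy\in N_\sharp^k(H)=ST(H)$, so

$$Sy=\sum_j\lambda_jz^{(j)},$$

where each $\lambda_j>0$ and each $z^{(j)}$ is a 0-1 vector of $FR(H)$.

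For $u\in\Gamma(w)$, the inequality $z_w+z_u\le z_0$ holds for every $z^{(j)}$ and is tight for the sum. It is therefore tight for every $z^{(j)}$. Hence $z^{(j)}\in L$, that is, $z^{(j)}=Sy^{(j)}$ for some $y^{(j)}$. By (3), $y^{(j)}\in FR(G)$. It is a 0-1 vector, since $y^{(j)}_v=z^{(j)}_0-z^{(j)}_w\geq 0$ and its other entries are entries of $z^{(j)}$. As $S$ is injective, $y=\sum_j\lambda_jy^{(j)}\in ST(G)$. □

The theorem of Lipták and Tunçel is a special case.

**Theorem 3** ([11, Theorems 16 and 25]). *If $H$ arises from $G$ by a stretching of either type, the subdivision of a star, or an odd subdivision of an edge, then*

$$r_0(H)\ge r_0(G),\qquad r(H)\ge r(G),\qquad r_+(H)\ge r_+(G).$$

*Proof.* An odd subdivision is obtained by repeatedly replacing an edge by a path of length 3, so we need only consider that length. Choose $w\in V(H)$ as follows.

| Operation | $w$ | Neighbours of $w$ in $H$ |
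|---|---|---|
| stretching of type (i) | the inserted vertex | $v_1$ and $v_2$ |
| stretching of type (ii) | $v_2$ | $v_1$ and the inserted vertices |
| subdivision of the star at $v$ | $v$ | the inserted vertices |
| edge $\{a,b\}$ replaced by the path $apqb$ | $p$ | $a$ and $q$ |

In each case the neighbours of $w$ form a stable set, and the $t$-contraction at $w$ gives back $G$. Now apply Theorem 2. □

*Remark 1.* The proof shows why no lifted inequality is needed. The map $S$ is the homogeneous form of the map $x\mapsto x'$ in [11] and [2]. Given an inequality $a^Tx\le b$ with $a\ge0$ that is valid for $STAB(G)$, its lifting in [2, Proposition 14] can be rewritten as

$$\sum_{u\in V(G)\setminus\{v\}}a_ux_u+a_v(1-x_w)-a_v\sum_{u\in\Gamma(w)}(1-x_w-x_u)\le b.$$

The last sum vanishes at $x'$. It serves only to make the inequality valid for stable sets that miss both ends of some edge at $w$. Such sets never occur with positive weight in a convex combination equal to $x'$, so they can be ignored.

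## 4. Further facts about the relaxations

We keep the notation of Theorem 2 and its proof. By (2), the edge inequalities at $w$ are valid for $N_\sharp^k(H)$, so $N_\sharp^k(H)\cap L$ is a face of this cone. A second use of Lemma 1 identifies that face. The proof includes the known argument that the procedures commute with taking faces; see Dash [7] and Cornuéjols and Patil [6].

**Proposition 4.** *Under the assumptions of Theorem 2, $SN_\sharp^k(G)=N_\sharp^k(H)\cap L$ for every $k\ge0$.*

*Proof.* The inclusion $\subseteq$ follows from (3) and Lemma 1. For the other inclusion, define a substitution $R$ from the space of $H$ to the space of $G$ by $(Rz)_v:=z_0-z_w$ and $(Rz)_u:=z_u$ for $u\ne v$. Since $SRz=z$ for $z\in L$, it suffices to prove

$$R\bigl(N_\sharp^k(H)\cap L\bigr)\subseteq N_\sharp^k(G). \tag{4}$$

For $k=0$ this follows from (3). Assume (4) for $k$, and let $Y\in M_\sharp(N_\sharp^k(H))$ with $Ye_0\in L$. For every literal $\ell$, the vectors $Y\ell$ and $Y\bar\ell$ lie in $FR(H)$ and their sum lies in $L$. By tightness, both lie in $L$. Therefore

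$$N_\sharp^{k+1}(H)\cap L\subseteq N_\sharp\bigl(N_\sharp^k(H)\cap L\bigr),$$

and Lemma 1, applied to $R$, gives (4) for $k+1$. □

Since faces of polyhedral cones are polyhedral, and $S$ and $L$ do not depend on the procedure, we obtain the following.

**Corollary 5.** *Let $G$ be a $t$-contraction of $H$, and let $k\ge0$. If $N_+^k(H)$ is polyhedral, then so is $N_+^k(G)$. If $N_0^k(H)=N^k(H)$, then $N_0^k(G)=N^k(G)$.*

## References

1. Aguilera, N.E., Escalante, M.S., Fekete, P.G.: On the facets of lift-and-project relaxations under graph operations. Discrete Appl. Math. **164**, 360–372 (2014)
2. Au, Y.H., Tunçel, L.: On rank-monotone graph operations and minimal obstruction graphs for the Lovász–Schrijver SDP hierarchy. arXiv:2401.01476, version of December 2024
3. Au, Y.H., Tunçel, L.: Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator. arXiv:2501.07413, version of May 2026
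4. Bianchi, S., Escalante, M., Nasini, G., Tunçel, L.: Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs. arXiv:1411.2069 (2014)
5. Cook, W., Dash, S.: On the matrix-cut rank of polyhedra. Math. Oper. Res. **26**, 19–30 (2001)
6. Cornuéjols, G., Patil, V.: A hereditary property of cutting plane procedures. arXiv:2609.02038 (2026)
7. Dash, S.: On the Matrix Cuts of Lovász and Schrijver and Their Use in Integer Programming. Ph.D. Thesis, Rice University, 2001
8. Gerards, A.M.H., Shepherd, F.B.: The graphs with all subgraphs t-perfect. SIAM J. Discrete Math. **11**, 524–545 (1998)
9. Hong, S.-P., Tunçel, L.: Unification of lower-bound analyses of the lift-and-project rank of combinatorial optimization polyhedra. Research Report CORR 2004-05, University of Waterloo, 2004, revised 2007
10. Lipták, L., Lovász, L.: Critical facets of the stable set polytope. Combinatorica **21**, 61–88 (2001)
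11. Lipták, L., Tunçel, L.: The stable set problem and the lift-and-project ranks of graphs. Math. Program. Ser. B **98**, 319–353 (2003)
12. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
13. Wolsey, L.A.: Further facet generating procedures for vertex packing polytopes. Math. Program. **11**, 158–163 (1976)
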